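# MONOTONE CONVERGENCE IN KOLMOGOROV'S THEOREMS FOR LARGE SAMPLES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Kolmogorov's theorems give the limiting probability that $n^{1/2}$ times the greatest deviation, two-sided or one-sided, between an empirical and a continuous true distribution function reaches a level $\lambda$. Doob[1] derived the limits by putting a Gaussian process in place of the empirical one. The purpose of this paper is to show that, for large samples, the convergence is monotone. There is an absolute constant $n_0$ such that both probabilities are non-decreasing in $n$ as soon as $n\ge n_0$ and $n\ge\lambda^{-2}$, and strictly increasing once they are positive. The second condition is sharp, since both probabilities decrease from $n$ to $n+1$ whenever $n+1=\lambda^{-2}$.

Two kinds of refinement of the limit theorems come closest to this. The asymptotic expansions of Smirnov and Chang[2] imply eventual increase at each fixed level, but do not supply a starting point common to all levels. The inequality of Dvoretzky, Kiefer and Wolfowitz, in the sharp form due to Massart and Reeve,[3] bounds the two probabilities by $2e^{-2\lambda^2}$ and $e^{-2\lambda^2}$ at all levels, but does not compare one sample size with another. I know of no earlier comparison of consecutive sample sizes that covers both extreme tails.

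It follows from the theorem that for large $n$ the exact two-sided distribution function crosses Kolmogorov's exactly once. We also prove, for every $n$, that the ratio of the one-sided probability to its limit decreases with $\lambda$, which contains the Massart–Reeve bounds just quoted. The constant $n_0$ is not evaluated, and I do not know whether it can be taken to be 1. The two-sample problem is not treated. The longer calculations are placed in the Appendix.

[1] *Annals of Math. Stat.*, Vol. 20 (1949), pp. 393–403. The substitution was justified by Donsker, *ibid.*, Vol. 23 (1952), pp. 277–281.

[2] Smirnov, *Uspekhi Mat. Nauk*, No. 10 (1944), pp. 179–206; Chang Li-Chien, *Acta Math. Sinica*, Vol. 6 (1956), pp. 55–81. Cf. Pelz and Good, *J. Roy. Stat. Soc. B*, Vol. 38 (1976), pp. 152–156.

[3] *Annals of Math. Stat.*, Vol. 27 (1956), pp. 642–669; Massart, *Annals of Prob.*, Vol. 18 (1990), pp. 1269–1283; Reeve, arXiv:2403.16651.

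**2. The problem.** Let $F_n$ be the empirical distribution function of $n$ independent observations with continuous distribution function $F$. Put

$$D_n^+=\sup(F_n-F),\qquad D_n^-=\sup(F-F_n),\qquad D_n=\max(D_n^+,D_n^-).$$

We may suppose the observations uniform on $(0,1)$. The variables $D_n^+$ and $D_n^-$ have the same distribution. Write

$$T_n(\lambda)=\Pr\{n^{1/2}D_n\ge\lambda\},\qquad T_n^+(\lambda)=\Pr\{n^{1/2}D_n^+\ge\lambda\}.$$

Kolmogorov's theorems state that, for $\lambda>0$, $T_n^+(\lambda)\to e^{-2\lambda^2}$ and

$$T_n(\lambda)\to T(\lambda)=2\sum_{m\ge1}(-1)^{m+1}e^{-2m^2\lambda^2}=1-\frac{(2\pi)^{1/2}}{\lambda}\sum_{j=1,3,5,\dots}e^{-j^2\pi^2/8\lambda^2}.\tag{2.1}$$

We shall use the classical exact formula[4]

$$\Pr\{D_n^+\ge d\}=\sum_{0\le j<n(1-d)}\binom nj\,d\,(d+j/n)^{j-1}(1-d-j/n)^{n-j},\qquad 0<d<1.\tag{2.2}$$

For $1/2n\le d\le1/n$ there are also the familiar expressions

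$$\Pr\{D_n^+<d\}=d(1+d)^{n-1},\qquad \Pr\{D_n<d\}=n!\,(2d-1/n)^n.\tag{2.3}$$

These show that monotonicity cannot hold at all levels. The level $\lambda=(n+1)^{-1/2}$ corresponds to $d=[n(n+1)]^{-1/2}$ for sample size $n$, and to $1/(n+1)$ for sample size $n+1$. By the inequality of arithmetic and geometric means,

$$2d-\frac1n<\frac1{n+1},\qquad (n+1)d(1+d)^{n-1}\le\Big(1+2d-\frac1n\Big)^n<\Big(1+\frac1{n+1}\Big)^n .$$

Thus (2.3) gives, for every $n\ge1$,

$$T_n(\lambda)>T_{n+1}(\lambda),\qquad T_n^+(\lambda)>T_{n+1}^+(\lambda)\qquad\text{if }\lambda=(n+1)^{-1/2}.\tag{2.4}$$

For $\lambda\ge(n+1)^{1/2}$ all four probabilities vanish. Our problem is to prove the reverse of (2.4) throughout $n^{-1/2}\le\lambda<(n+1)^{1/2}$. Below, $c$ and $C$ denote positive absolute constants, not always the same.

[4] Smirnov, *loc. cit.*; Birnbaum and Tingey, *Annals of Math. Stat.*, Vol. 22 (1951), pp. 592–596.

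**3. Derivation of the monotonicity theorems.** Let $S_0=0,S_1,S_2,\dots$ be the partial sums of independent variables uniform on $(0,1)$, and let $b_k$ be the density of $S_k$. Let $\tau(x)$ be the first $k$ with $S_k>x$, and put $q_x(z)=E\{z^{\tau(x)}\}$. We begin by deriving a known generating function in a convenient form.[5]

Let $N(s)$ be a Poisson process of rate $z<1$, and let $X(s)=s-N(s)$. This process has no upward jumps and tends to $+\infty$. The Pollaczek–Khintchine formula states that

$$\Pr\{\inf X\ge-x\}=(1-z)\sum_{k\ge0}z^k\Pr\{S_k\le x\}=1-q_x(z),\qquad x\ge0 .$$

For $a,b>0$ put $P_n(a,b)=\Pr\{nD_n^+<a,\ nD_n^-<b\}$, with $P_0=1$. We compute in two ways the probability that the last zero of $X$ precedes its first exit from $(-a,b)$.

The zeros occur at the integers $n$ with $N(n)=n$. Given such a zero, the earlier jumps form a uniform sample from $(0,n)$, and the zero is the last one with probability $1-z$. On the other hand, the event occurs exactly when $X$ leaves the interval at $b$, which has probability $(1-q_a)/(1-q_{a+b})$, and thereafter stays positive. Hence

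$$(1-z)\sum_{n\ge0}\frac{n^n}{n!}P_n(a,b)(ze^{-z})^n=\frac{(1-q_a)(1-q_b)}{1-q_{a+b}} .\tag{3.1}$$

Put $\gamma_n=e^{-n}n^n/n!$. Cauchy's formula in the variable $ze^{-z}$ gives

$$\gamma_nP_n(a,b)=\frac1{2\pi i}\oint e^{n(z-1)}\,\frac{(1-q_a)(1-q_b)}{1-q_{a+b}}\,\frac{dz}{z^{n+1}} .\tag{3.2}$$

Any circle about 0 of radius less than 1 may be used, because $|q_x(z)|\le|z|$ there.

For real $\nu\ge1$ define

$$\Pi_\nu(k)=\prod_{j=0}^{k-1}\max(1-j/\nu,\,0),\qquad Q(\nu,x)=E\{\Pi_\nu(\tau(x))\},\qquad \omega_k=\Pi_\nu(k)\,b_k(x).$$

Only indices with $x\le k<\nu+1$ contribute to the sums below. If $b\ge n$ then $q_b$ and $q_{a+b}$ are $O(z^{n+1})$, and (3.2) reduces to

$$T_n^+(\lambda)=Q(n,\lambda n^{1/2}).$$

Given $S_k=x$, the last summand has mean $x/k$. Therefore

$$\Pr\{\tau(x)=k\}=\int_0^1(1-u)\,b_{k-1}(x-u)\,du=\Big(1-\frac xk\Big)b_k(x)\tag{3.3}$$

for $k\ge2$, and the outer members also agree for $k=1$. Moreover $Q=\sum_k[\Pi_\nu(k)-\Pi_\nu(k+1)]\Pr\{S_k>x\}$. It follows that, for $x>0$, $x\ne1$,

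$$Q=\sum_k\omega_k\Big(1-\frac xk\Big),\qquad-\frac{\partial Q}{\partial x}=\sum_k\omega_k\min\Big(\frac k\nu,1\Big).\tag{3.4}$$

When $\nu=n$ is an integer these equations combine to give

$$-n\frac{\partial Q}{\partial x}-4xQ=\sum_{k\le n}\omega_k\frac{(k-2x)^2}{k}.$$

The term $k=n$ is positive for $0<x<n$, $x\neq n/2$. We have proved:

THEOREM 1. *For every $n\ge1$ the function $e^{2\lambda^2}T_n^+(\lambda)$ decreases strictly from 1 to 0 on the interval $0\le\lambda\le n^{1/2}$.*

Now fix $\lambda\ge n^{-1/2}$, let $\nu$ run from $n$ to $n+1$, and put $x=\lambda\nu^{1/2}$. Then $Q$ is continuous in $\nu$, and for $n<\nu<n+1$ equations (3.4) give

$$2\nu^2\frac{dQ}{d\nu}\ge\sum_k\omega_kB_k,\qquad B_k=2\Big(1-\frac xk\Big)\sum_{j=0}^{k-1}\frac{j}{1-j/\nu}-xk .\tag{3.5}$$

Two facts will be proved in the Appendix. The first is that for all sufficiently large $\nu$

$$\sum_k\omega_kB_k\ge cx\sum_k\omega_k\qquad\text{if }1<x\le0.8\,\nu .\tag{3.6}$$

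The second is that for all sufficiently large $n$

$$T_n(\lambda)<T_{n+1}(\lambda)\qquad\text{if }n^{-1/2}\le\lambda\le\log n .\tag{3.7}$$

They lead to the main result.

THEOREM 2. *There is an absolute constant $n_0$ such that, if $n\ge n_0$ and $n^{-1/2}\le\lambda<(n+1)^{1/2}$, then*

$$T_n(\lambda)<T_{n+1}(\lambda),\qquad T_n^+(\lambda)<T_{n+1}^+(\lambda).\tag{3.8}$$

*For every $n\ge 1$ both inequalities are reversed at $\lambda=(n+1)^{-1/2}$.*

The last assertion is (2.4). To prove (3.8), suppose first that $\lambda\le0.8\,n^{1/2}$. Since $0<Q\le\sum\omega_k$, (3.5) and (3.6) show that

$$T_{n+1}^+(\lambda)\ge e^{c/n^2}\,T_n^+(\lambda)>0 .$$

This is the one-sided inequality. The two-sided one is (3.7), unless $\lambda>\log n$.

Now $D_n^+$ is a non-increasing and $D_n^-$ a non-decreasing function of each observation. By Harris's inequality, an increasing and a decreasing event determined by independent variables are non-positively correlated. Hence $2T_n^+-(T_n^+)^2\le T_n\le2T_n^+$. For $\lambda>\log n$ and large $n$, Theorem 1 then gives

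$$T_{n+1}\ge2T_{n+1}^+\big(1-e^{-2\log^2n}\big)>2T_n^+\ge T_n .$$

Suppose next that $\lambda>0.8\,n^{1/2}$ and $n\ge8$. Then $d=\lambda\nu^{-1/2}\ge3/4$ for $n\le\nu\le n+1$. Since $D_n^++D_n^-\le1$, the two-sided probabilities are twice the one-sided ones. If $\lambda\ge n^{1/2}$, then $T_n^+=0<T_{n+1}^+$.

Otherwise take any term of (2.2), replace $n$ by $\nu$, and put $s=j/\nu$, $y=1-d-s$. Then $0<y\le1/4$ throughout. The logarithmic derivative in $\nu$ of $\binom\nu jd(d+s)^{j-1}$ is zero if $j=0$, and is at least $[j-\frac12-(j-1)]/\nu>0$ if $j\ge1$. That of $y^{\nu-j}$ is

$$\log y+\frac{(1-s)(d/2+s)}{y}\ge\log y+\frac3{8y}\ge\frac32-\log4>0 .$$

Thus every term increases, and Theorem 2 follows.

COROLLARY. *For all sufficiently large $n$ there is a number $\lambda_n$ such that $T_n(\lambda)>T(\lambda)$ for $0<\lambda<\lambda_n$ and $T_n(\lambda)<T(\lambda)$ for $\lambda>\lambda_n$. Moreover $n^{1/2}\lambda_n\to0.512\ldots$, the only zero in $(\frac12,1]$ of*

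$$f(x)=\log(2x-1)-1+\pi^2/8x^2 .$$

To see this put $x=\lambda n^{1/2}$. If $x\ge1$, then $T_n<T$ by Theorem 2 and (2.1). If $x\le\frac12$, then $T_n=1>T$. In between, (2.1), (2.3) and Stirling's formula give

$$\log\frac{1-T_n}{1-T}=nf(x)+O(1),$$

and the remainder has bounded derivative in $x$. The derivative $f'$ has the sign of the convex function $8x^3-\pi^2(2x-1)$, which is positive at $\frac12$ and negative at 1. So $f$ rises from $-\infty$ and then falls to $f(1)>0$. It therefore has one zero, at which $f'>0$, and the corollary follows.

[5] In the form (5.2) it goes back to Kemperman, *The Passage Problem for a Stationary Markov Chain*, Chicago, 1961, and Durbin, *Annals of Math. Stat.*, Vol. 39 (1968), pp. 398–411. The use of a Poisson process with drift follows Dwass, *Adv. Appl. Prob.*, Vol. 6 (1974), pp. 359–375. For the Pollaczek–Khintchine formula and for ballot identities akin to (3.3), cf. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*, New York, 1967.

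## APPENDIX

**4. Sums of uniform variables.** We prove (3.6). It is enough to show that

$$\liminf\ \frac{\sum\omega_kB_k}{x\sum\omega_k}>0\tag{4.1}$$

along every sequence with $\nu\to\infty$ and $1<x\le0.8\nu$. Passing to a subsequence, we may assume either that $x$ converges, or that $x\to\infty$ and $d=x/\nu$ converges.

(a) *Bounded $x$.* For $k>x$ we have $B_k\ge(k-x)(k-1)-xk$. Also $b_1(x)=0$, and $b_k(x)\le x^{k-1}/(k-1)!$. By dominated convergence it suffices to show that the continuous function

$$\Delta(x)=\sum_{k\ge2}b_k(x)\,[(k-x)(k-1)-xk]$$

is positive for $x\ge1$.

Put $m(x)=E\{\tau(x)\}=\sum_{k\ge0}\Pr\{S_k\le x\}$ and $G(x)=\frac12E\{\tau(\tau-1)\}=\sum k\Pr\{S_k\le x\}$. By (3.3), $m=G'-xm'$, so that $G=xm$. By (3.3) again, for $x>1$,

$$\Delta=2G-xG'=x(m-xm').$$

On $[1,2]$ we have $m=e^x-(x-1)e^{x-1}$, and hence

$$\Delta=xe^{x-1}[x^2-(e+1)x+e+1].$$

This is positive, the discriminant being $(e+1)(e-3)<0$.

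For $x>1$ the renewal equation, the sum of (3.3) over $k$, and Wald's identity give respectively

$$m'(x)=\int_0^1m'(x-u)\,du,\qquad 1=\int_0^1(1-u)\,m'(x-u)\,du,$$

$$m(x)-2x=\int_0^1(1-u)^2m'(x-u)\,du .$$

By the first two equations $v=m'-2$ satisfies $v(x)=\int_0^1(2u-1)v(x-u)\,du$. So $|v(x)|$ is at most half the supremum of $|v|$ on $(x-1,x)$. On $(1,2]$ we have $m'=e^{x-1}(e-x)$ and $|v|\le0.3$. By induction $|v|\le0.3\cdot2^{1-j}$ on $(j,j+1]$.

For $x>2$, therefore, $x|v|\le0.45$, while the third equation gives $m-2x\ge1.7/3$. Thus $m-xm'=(m-2x)-xv>0$.

(b) *Unbounded $x$.* Let $\Lambda(w)=\log[(e^w-1)/w]$. Put $s=k/x$, and for $s>1$ define $w=w(s)$ by $\Lambda'(w)=1/s$. The saddlepoint approximation[6] states that

$$b_k(x)=[2\pi k\Lambda''(w)]^{-1/2}e^{k\Lambda(w)-wx}\,[1+O(1/k)],$$

uniformly for $s$ in compact subsets of $(1,\infty)$. If in addition $sd$ stays away from 1, the trapezoidal rule gives

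$$\omega_k=x^{-1/2}a(s)e^{-xV(s)}[1+O(1/x)],\qquad B_k=x^2B(s)-x\,\frac{s-1}{1-sd}+O(1),\tag{4.2}$$

where

$$V(s)=w-s\Lambda(w)-\int_0^s\log(1-ud)\,du,\qquad a(s)=[2\pi s\Lambda''(w)(1-sd)]^{-1/2},$$

$$B(s)=2\Big(1-\frac1s\Big)\int_0^s\frac{u\,du}{1-ud}-s .$$

We have $V'(s)=-\Lambda(w)-\log(1-sd)$. Thus $V''>0$, and $V'$ increases from $-\infty$ to $\infty$ on $(1,1/d)$. Its zero $s_d$ is continuous in $d$ on $[0,0.8]$, and $s_0=2$. Fix $\eta>0$ so that (4.2) holds uniformly for $|s-s_d|\le2\eta$ and $0\le d\le0.8$.

The indices with $|s-s_d|>\eta$ are negligible. Indeed, a convolution power of the density $e^{wu-\Lambda(w)}$ on $(0,1)$ is bounded by $1+|w|$, so that $b_k(x)\le(1+|w|)e^{k\Lambda(w)-wx}$ for every real $w$. Also $\Pi_\nu(k)\le\Pi_\nu(l)(1-l/\nu)^{k-l}$ for every integer $0\le l<\nu$. Take $l$ nearest to $x(s_d\pm\eta)$, and $w=w(l/x)$. Then

$$\omega_k\le C\exp[-xV(l/x)-(k-l)V'(l/x)] .$$

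The sum of $k\omega_k$ over the indices in question is therefore $O(e^{-cx})\sum\omega_k$. Since $B_k\ge-xk$, they may be disregarded in a lower bound.

For the other indices put $\zeta=x^{1/2}(s-s_d)$. Up to a common factor, $\omega_k$ equals

$$e^{-V''\zeta^2/2}\Big[1+x^{-1/2}\Big(\frac{a'}a\zeta-\frac{V'''}6\zeta^3\Big)+O\Big(\frac{1+\zeta^6}x\Big)\Big]$$

for $|\zeta|\le\log x$, and is $O(e^{-c\zeta^2})$ beyond. Here all derivatives are taken at $s_d$. By Poisson summation, sums of a polynomial times the Gaussian factor may be replaced by integrals. Expanding $B$ to the second order, we obtain, uniformly in $d$,

$$\frac{\sum\omega_kB_k}{x\sum\omega_k}\ge xB(s_d)+M(d)-Cx^{-1/2},\tag{4.3}$$

where $M$ is the continuous function

$$M(d)=B'\Big(\frac{a'}{aV''}-\frac{V'''}{2V''^2}\Big)+\frac{B''}{2V''}-\frac{s_d-1}{1-s_dd}.$$

When $d=0$ we have $B(s)=s^2-2s$. From $\Lambda(w)=w/2+w^2/24+O(w^4)$ we find $V''=3/2$, $V'''=-9/4$ and $a'/a=-1/4$ at $s=2$. Hence $M(0)=\frac23+\frac23-1=\frac13$.

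When $d>0$, put $z=1-s_dd$. The equation $V'(s_d)=0$ says that $z=w/(e^w-1)$, with $w>0$. Let $\tilde z=z+w=ze^w$ and $\varphi(z)=z-1-\log z$. Then $\varphi(z)=\varphi(\tilde z)$ and $1/s_d=(\tilde z-1)/w$, so that

$$\frac{w(1-z)}{s_d^2}\,B(s_d)=2\varphi(z)-(1-z)(\tilde z-1)=\varphi(z\tilde z).$$

This is positive, because $z\tilde z=[(w/2)/\sinh(w/2)]^2\ne1$.

The right side of (4.3) therefore tends to infinity if $\lim d>0$, and has lower limit at least $\frac13$ if $\lim d=0$. This proves (4.1), and with it (3.6).

[6] Daniels, *Annals of Math. Stat.*, Vol. 25 (1954), pp. 631–650.

**5. The polynomials $g_x(t)$.** Define

$$g_x(t)=\sum_{0\le k\le x}\frac{(-t)^k(x-k)^k}{k!},\qquad x\ge0 .$$

Then $|g_x(t)|\le e^{|t|x}$, and the Laplace transform of $g_x$ in $x$ is $1/(s+te^{-s})$. For $\theta$ in $(0,\pi)$, or complex and near 0, put

$$\alpha=\theta\cot\theta,\qquad\kappa=1-\alpha+\log\frac\theta{\sin\theta},\qquad\beta=\arctan\frac{1-\alpha}\theta,\qquad A=\theta\sec\beta .$$

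Here $\kappa=\theta^2/2+O(\theta^4)$ is even, $\beta=\theta/3+O(\theta^3)$ is odd, and $\theta\kappa'=A^2=\theta^2+(1-\alpha)^2$. The numbers $\alpha\pm i\theta$ are roots of $ze^{-z}=t$ when $t=e^{\kappa-1}$. We need four properties, of which the last is the essential one.

(a) We have

$$1-q_x(z)=(1-z)e^{xz}g_x(ze^{-z}),\tag{5.1}$$

$$\sum_{n\ge0}\frac{n^n}{n!}P_n(x,x)\,t^n=\frac{g_x(t)^2}{g_{2x}(t)},\tag{5.2}$$

and, for $x>1$,

$$\partial_xg_x=-tg_{x-1},\qquad\partial_tg_x=-\int_0^{x-1}g_s\,g_{x-1-s}\,ds .\tag{5.3}$$

(b) For $L>1$ the zeros of $g_L$ are real and exceed $1/e$. The least zero $t(L)$ is simple, and is a decreasing, continuously differentiable function of $L$. Moreover $g_s(t(L))>0$ for $0\le s<L$.

(c) Define $R$ by

$$\tfrac12Ae^{\alpha x}g_x(e^{\kappa-1})=\sin(\theta x+\beta)+R(x,\theta).\tag{5.4}$$

There is a $\theta_0>0$ such that, for complex $|\theta|\le\theta_0$ and $x\ge3$, we have $R=O(|\theta|e^{-x/2})$, and the first and second partial derivatives of $R$ are $O(e^{-x/2})$. For real $0<\theta\le1$ and $x\ge3$,

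$$R=\operatorname{Re}\sum_{j\ge1}H_j,\qquad H_j=\frac{Ae^{x(\alpha-z_j)}}{1-z_j},\tag{5.5}$$

where $z_je^{-z_j}=e^{\kappa-1}$ and $2\pi j<\operatorname{Im}z_j<2\pi j+\pi$.

(d) Put $K(L)=1+\log t(L)$ and $\Gamma(L)=K+\frac12LK'$. Then $\Gamma(2)=0$, $\Gamma(L)>0$ for all $L>2$, and $\Gamma(L)\sim\pi^2/6L^3$ as $L\to\infty$.

In (a), equations (5.1) and (5.3) follow by comparing Laplace transforms. Equation (5.2) then follows from (3.1).

To prove (b), take the blocks of $N$ consecutive integers in $[1,NL]$ as the vertices of a graph, and join two blocks if they meet. No block meets three disjoint blocks, so the graph is claw-free. Chudnovsky and Seymour[7] proved that for such a graph the polynomial $\sum i_ku^k$, where $i_k$ counts the independent sets of size $k$, has only real zeros. Here $i_k/N^k\to(L-k)^k/k!$ for $k\le L$, and $i_k=0$ for $k>L$. By Hurwitz's theorem the zeros of $g_L$ are real. None is negative, and none lies in $[0,1/e]$, because $e^{Lz}g_L(ze^{-z})=\sum z^k\Pr\{S_k\le L\}>0$ for $0\le z\le1$.

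Let $t^*$ be the least positive $t$ at which some $g_s$, $0\le s\le L$, vanishes. Then $g_s(t^*)\ge0$ on $[0,L]$. At its first zero in $s$ this function has negative derivative, by (5.3), so that zero is $s=L$. Hence $t^*=t(L)$. By (5.3) both partial derivatives of $g_L(t)$ are negative there, and (b) follows.

To prove (c), invert the Laplace transform. A simple root $z$ of $ze^{-z}=t$ gives a pole at $s=-z$, with residue $e^{-xz}/(1-z)$. The roots $\alpha\pm i\theta$ together give the sine in (5.4).

For $t>0$, a root with imaginary part $y>0$ has real part $y\cot y$, and $t=(y/\sin y)e^{-y\cot y}$. This expression increases from $1/e$ to $\infty$ on $(0,\pi)$, and from 0 to $\infty$ on each interval $(2\pi j,2\pi j+\pi)$, $j\ge1$. So for $t\ge1/e$ the remaining roots are the $z_j$ and their conjugates.

At $t=1/e$ these satisfy $e^{\operatorname{Re}z_j}=e|z_j|>e^2$. The roots with real part at most 2 are bounded, so for complex $t$ near $1/e$ there are only two of them, both near 1. Move the line of integration to $\operatorname{Re}s=-2$. There the transform is $1/s+O(|s|^{-2})$, and $1/s$ contributes nothing. The remainder in $g_x$ is thus $O(e^{-2x})$. It is analytic in $t$ and satisfies the first equation (5.3), which gives the bounds on $R$ and its derivatives.

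For real $t$ and large integers $J$, the transform has modulus at most $1/|s|$ on the lines $\operatorname{Im}s=\pm(2\pi J-\pi/2)$, and on the segment $\operatorname{Re}s=-J$ between them. The contour may therefore be closed to the left, which gives (5.5).

To prove (d), regard $t=e^{\kappa-1}$ and $\theta$ as functions of $\kappa$, and let $\mathcal E=L\partial_L-2\kappa\partial_\kappa$. Implicit differentiation gives, at $t=t(L)$,

$$2\Gamma=\mathcal Eg_L\big/(-t\,\partial_tg_L).$$

So $\Gamma$ has the sign of $\mathcal Eg_L$.

Suppose $2\le L\le3$, and put $p=(L-2)t(L)$. Then $t=1-p+p^2/2$ and $1-p=g_{L-1}(t)>0$. Since $p\le t$, we have $0\le p\le2-\sqrt2$. Direct calculation gives

$$\mathcal Eg_L=\kappa(2-p^2)-(1-p)(2-p+p^2),$$

which vanishes at $p=0$. The derivative of $p+\log t$ with respect to $p$ is $p^2/2t\ge p^2/2$, so $\kappa\ge1-p+p^3/6$. Hence, for $p>0$,

$$\mathcal Eg_L\ge p\Big[(1-p)(1-2p)+\frac{(2-p^2)p^2}6\Big]\ge p\Big(1-\frac{3p}2\Big)^2>0 .$$

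Suppose $L\ge3$. Then $K(L)\le1+\log(2-\sqrt2)<\frac12$, so the zero $t(L)$ corresponds to a value $0<\theta<1$. The functions $1-\alpha$, $-\theta\alpha'$, $\kappa$, $A^2$ and $A^2-2\kappa$ have non-negative Taylor coefficients. Their values at $\theta=1$ give

$$1-\alpha\le0.36\,\theta^2,\qquad-\theta\alpha'\le0.78\,\theta^2,\qquad2\kappa\le1.07,$$

$$\theta^2\le A^2\le\theta^2(1+0.13\,\theta^2),\qquad0\le A^2-2\kappa\le0.068\,\theta^4 .$$

Put $\delta=2\kappa/A^2$, so that $2\kappa\partial_\kappa=\delta\theta\partial_\theta$ and $0\le1-\delta\le0.068\,\theta^2$. We also have $0\le\theta A'/A\le1.3$, and

$$\beta'=\frac{\theta^2}{A^2}\Big(\frac{1-\alpha}\theta\Big)'\ge\frac{1+\theta^2/5}{3(1+0.13\,\theta^2)}\ge\frac13 .$$

In (5.5), with $x=L$, we have $|1-z_j|\ge2\pi$ and $|e^{\alpha-z_j}|=\theta/(|z_j|\sin\theta)\le0.19/j$. Hence

$$\sum_j|1-z_j|\,|H_j|\le1.3\,\theta\,(0.19)^L .$$

Since $\partial_\kappa z_j=z_j/(1-z_j)$,

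$$\Big|\frac{\mathcal EH_j}{H_j}\Big|\le L|\alpha-z_j|+1.3+0.78L+1.07\,(1.16L+0.19)\le1.5\,L\,|1-z_j| .$$

Consequently $|R|\le0.002\,\theta$ and $|\mathcal ER|\le0.05\,\theta$.

By (5.4), $\theta L+\beta$ is within $0.003\,\theta$ of a multiple of $\pi$. At $L=3$ that multiple must be $\pi$ itself, and by continuity it is $\pi$ for all $L\ge3$. In particular $\theta L\le\pi$ and $\cos(\theta L+\beta)\le-0.99$. Therefore

$$\mathcal E\sin(\theta L+\beta)=-\theta\cos(\theta L+\beta)\,[\delta\beta'-(1-\delta)L]\ge0.99\,\theta\Big(\frac{0.932}3-0.068\,\pi\Big)>0.09\,\theta .$$

This exceeds $|\mathcal ER|$. Applying $\mathcal E$ to (5.4) at a point where $g_L=0$, we conclude that $\mathcal Eg_L>0$.

Finally, for large $L$, (c) gives $\theta L+\beta=\pi+O(e^{-L/2})$, and so

$$K(L)=\frac{\pi^2}{2L^2}-\frac{\pi^2}{3L^3}+O(L^{-4}).$$

By (c) these relations may be differentiated once. This completes the proof of (d).

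[7] *J. Combin. Theory B*, Vol. 97 (2007), pp. 350–357.

**6. The two-sided distribution for $\lambda\le\log n$.** We prove (3.7) in three ranges. Throughout, $\lambda$ is held fixed, $n\le\nu\le n+1$, $x=\lambda\nu^{1/2}$, and all estimates are uniform in $\lambda$. Put $\sigma_n=(2\pi n)^{1/2}\gamma_n$. By Stirling's formula,

$$\sigma_n\to1,\qquad\sigma_{n+1}/\sigma_n=1+O(n^{-2}).\tag{6.1}$$

Since the zeros $t_j$ of $g_{2x}$ are positive, $|g_{2x}(t)|\ge|g_{2x}(|t|)|$. Suppose that $g_{2x}(r)\ne0$ and that the zeros below $r$ are simple. Integrating (5.2) over $|t|=r$ gives, for $\nu=n$ and $\nu=n+1$,

$$\gamma_\nu(1-T_\nu)=\sum_{t_j<r}\frac{g_x(t_j)^2\,(et_j)^{-\nu}}{-t_j\,\partial_tg_{2x}(t_j)}+O\Big(\frac{e^{2rx}(er)^{-\nu}}{|g_{2x}(r)|}\Big).\tag{6.2}$$

(a) *The range $n^{-1/2}\le\lambda\le n^{-3/10}$.* Here $1\le x\le2n^{1/5}$. Write the first term of (6.2) as $W(x)e^{-\nu K(2x)}$. By 5(b), $W$ is positive and continuously differentiable on $[1,\infty)$.

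This term gives the left side of (6.2) with relative error $O(n^{-3})$. For $x$ in a fixed bounded interval this follows by compactness, since locally a fixed $r$ separates the least zero from the others. For larger $x$ take $r=e^{\kappa(\theta)-1}$, where $2\theta x+\beta=3\pi/2$. By 5(c) only one zero lies below $r$, and the relative error is $O(e^{Cx-cn/x^2})$.

By 5(c) again, $W=(1+\sec\beta)/(2x+\beta')$ for large $x$, apart from an error which is exponentially small together with its derivative. Hence $xW'/W$ is bounded on $[1,\infty)$. Near $x=1$, in the notation of section 5,

$$W=\frac{(1-p/2)^2}{1-p^2/2},\qquad p=2(x-1)\,t(2x),$$

so that $xW'/W\to-2$ as $x\downarrow1$. Now

$$\frac d{d\nu}\log\big[\nu^{1/2}W(x)e^{-\nu K(2x)}\big]=\frac{1+xW'/W}{2\nu}-\Gamma(2x).$$

On some fixed interval $1\le x\le1+\eta$ the right side is at most $-1/4\nu$, because $\Gamma\ge0$. For $x>1+\eta$, 5(d) gives $\Gamma(2x)\ge cx^{-3}\ge cn^{-3/5}$, so the same bound holds when $n$ is large. With (6.1) this proves (3.7) in the present range.

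(b) *The range $n^{-3/10}\le\lambda\le1$.* Here $x\ge n^{1/5}$. Fix $\theta_0$ in 5(c) sufficiently small. Take $r=e^{\kappa(\theta)-1}$, with $\theta\in[\theta_0/2,\theta_0]$ chosen so that $|\sin(2\theta x+\beta)|=1$. The remainder in (6.2) is then $O(e^{-cn})$.

By 5(c) the zeros below $r$ are simple. Up to errors $O(e^{-cx})$ they correspond to the solutions $\theta_j$ of $2\theta x+\beta(\theta)=j\pi$, $j\ge1$. Using (5.4) and $\kappa'=A^2/\theta$, we find that the coefficient of $(et_j)^{-\nu}$ in (6.2) is

$$\frac{1-(-1)^j\sec\beta(\theta_j)}{2x+\beta'(\theta_j)}+O(e^{-cx}).$$

For $j\ge2$ we have $\nu[\kappa(\theta_j)-\kappa(\theta_1)]\ge cj^2/\lambda^2$, so the terms with $j>\log n$ are negligible. With $\epsilon=1/x$ we obtain, for $\nu=n,n+1$,

$$\sigma_\nu(1-T_\nu)=\frac{(2\pi)^{1/2}}\lambda\,U(\epsilon)\,[1+O(n^{-3})],\qquad U=\sum_{1\le j\le\log n}U_j,$$

$$U_j(\epsilon)=\frac{1-(-1)^j\sec\beta(\theta_j)}{2+\epsilon\beta'(\theta_j)}\exp\Big(-\frac{\kappa(\theta_j)}{\lambda^2\epsilon^2}\Big).$$

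The equation for $\theta_j$ is $2\theta+\epsilon\beta(\theta)=j\pi\epsilon$. Thus $\theta_j/j\epsilon$ is a fixed analytic function of $(j^2\epsilon^2,\epsilon)$ near the origin. Hence

$$\frac{\kappa(\theta_j)}{\epsilon^2}=\frac{j^2\pi^2}8\big[(1+\epsilon/6)^{-2}+O(j^2\epsilon^2)\big].$$

Likewise, the first factor of $U_j$ is $(1+\epsilon/6)^{-1}+O(j^2\epsilon^2)$ for odd $j$, and $O(j^2\epsilon^2)$ for even $j$. Each of these remainders has derivative $O(j^2\epsilon)=o(1)$.

For odd $j$ and large $n$, therefore,

$$\frac{U_j'}{U_j}=\frac{j^2\pi^2}{24\lambda^2}\,[1+o(1)]-\frac16+o(1)\ge\frac15 .$$

For even $j$,

$$|U_j|+|U_j'|\le C\epsilon j^4\lambda^{-2}e^{-cj^2/\lambda^2}\,U_1,$$

and these bounds sum to $O(\epsilon)U_1$. Hence $U'/U\ge1/6$. As $\nu$ passes from $n$ to $n+1$, $\epsilon$ decreases by at least $cn^{-3/2}$. With (6.1) this proves (3.7) in this range.

(c) *The range $1\le\lambda\le\log n$.* Put $h=\nu^{-1/2}$. In (3.2) take $z=e^{-hu}$, where $u=2\lambda+iv$. With $\varphi(z)=z-1-\log z$ we get, for $\nu=n,n+1$,

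$$\sigma_\nu T_\nu=(2\pi)^{-1/2}\int_{|v|\le\pi/h}e^{\varphi(z)/h^2}\;\frac{2q_x-q_x^2-q_{2x}}{1-q_{2x}}\,dv .\tag{6.3}$$

The exponential has modulus at most $e^{2\lambda^2-cv^2}$, and the fraction is $O(n^{1/2})$. So the part $|v|>\log^2n$ contributes $O(n^{-3}e^{-2\lambda^2})$.

On the remaining part, define $w$ near 0 by $\Lambda(w)=hu$. Then $z=w/(e^w-1)$, and the other root near 1 in the proof of 5(c) is $z+w$. By that proof and (5.1), for $l=1,2$,

$$q_{lx}=\frac{1-z}{z+w-1}\,e^{-l\lambda w/h}+O(e^{-x/2}).\tag{6.4}$$

Let $J(h)$ be the right side of (6.3), restricted to $|v|\le\log^2n$ and with the errors in (6.4) omitted. Then

$$\sigma_\nu T_\nu=J(\nu^{-1/2})+O(n^{-3}e^{-2\lambda^2}).$$

Since $w=2hu-h^2u^2/3+\cdots$, the main term in (6.4) and the exponent in (6.3) are respectively

$$\exp\Big[-2l\lambda u+\frac h3(l\lambda u^2-2u)+O(|h^2u^4|)\Big],\qquad\frac{u^2}2-\frac{hu^3}6+O(|h^2u^4|).$$

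These expansions hold also for complex $|h|\le\log^{-7}n$. In that disc the integrand is analytic in $h$ and is $O(e^{-2\lambda^2-v^2/2})$. Thus $J=O(e^{-2\lambda^2})$ there, and Cauchy's estimate gives

$$J'(h)=J'(0)+O(n^{-1/2}\log^{14}n)\,e^{-2\lambda^2},\qquad0\le h\le n^{-1/2}.\tag{6.5}$$

To find $J'(0)$ we restore the whole line of integration, at negligible cost, and expand the fraction in powers of $q_{2x}$. Consider a monomial with $k$ factors whose subscripts add up to $mx$. Moving the line to $\operatorname{Re}u=2m\lambda$, we see that it contributes

$$(2\pi)^{-1/2}\int e^{u^2/2-2m\lambda u}\Big(-\frac{u^3}6+\frac{m\lambda u^2}3-\frac{2ku}3\Big)dv=-\frac23(2k-1)\,m\lambda\,e^{-2m^2\lambda^2}.$$

For odd $m$ there is one monomial, with coefficient 2 and $2k-1=m$. For even $m$ there are two, with coefficient $-1$ and $2k-1=m\pm1$. Hence, for $\lambda\ge1$ and large $n$,

$$J'(0)=-\frac{4\lambda}3\sum_{m\ge1}(-1)^{m+1}m^2e^{-2m^2\lambda^2}+O(n^{-3}e^{-2\lambda^2})\le-\lambda e^{-2\lambda^2}.$$

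Together with (6.1) and (6.5) this yields

$$T_{n+1}(\lambda)-T_n(\lambda)\ge\big(c\,n^{-3/2}-Cn^{-2}\log^{14}n\big)e^{-2\lambda^2},$$

which is positive for large $n$. This proves (3.7) in the last range, and completes the proof of Theorem 2.
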